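\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pa}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\title[Infinitely Deep Residual Networks are Generically Identifiable]{Infinitely Deep Residual Networks \\ are Generically Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We prove that residual networks remain identifiable at infinite depth. For the neural ODE $\dot x=\sigma(W(t)x+b(t))$ of width at least five, with a sigmoidal activation and generic weights, the input--output map on any open set determines the whole path $(W,b)$ among all bounded measurable paths of the same depth. With output weights, or with normalized ReLU blocks, a generic network has the least norm among all networks of any depth and hidden width that compute its function, and every network attaining this norm has the same hidden states. We deduce stability theorems for finite ResNets that are uniform in the depth. In particular, for normalized ReLU blocks, minimizing the squared loss with weight decay recovers the neurons of a generic teacher and their order.

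\section{Introduction}

Skip connections turn depth into a continuous variable. Each block of a residual network (ResNet) \cite{he} adds a correction to its input, and a long chain of small corrections follows a differential equation whose time is the depth \cite{e,chen}. This \textit{neural ODE} is the standard model of a very deep ResNet. If the weights are initialized to vary regularly with the depth, the description remains valid during training \cite{marion}.

One proposed explanation for the success of skip connections is that they remove degeneracies of the parametrization \cite{orhan}. Dahlgren, Marchetti and Kohn \cite{dmk} recently proved a form of this statement: with a generic polynomial activation of degree at least five, the function of a generic ResNet of any finite depth determines its parameter. However, skip connections matter most when the depth is very large, and a theorem for each fixed depth does not say whether uniqueness survives the limit.

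There are good reasons to doubt that it does. Small residual blocks commute to first order, and trained ResNets tolerate some reordering of their layers \cite{veit}. By controllability, neural ODEs can fit arbitrary finite data \cite{cuchiero,ruiz}. The proofs for finite depth are also unavailable: there is no last layer to remove, no single neuron has any effect on the output, and the parameter space has infinite dimension.

We show that uniqueness nevertheless survives (Section~\ref{sec:id}). For the infinite-depth version of the architecture of \cite{dmk}, with an activation such as $\tanh$ or the logistic function, the fiber over a generic parameter is a singleton. We also treat blocks with output weights, including normalized ReLU blocks. There, a generic network is compared with all residual networks of no larger norm, whether their depth and hidden width are finite or infinite. The proof sends the input to infinity in a direction that grazes the curve traced by the weights. The Jacobian then isolates one neuron at one depth, together with a shift that records which neurons acted before it.

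We then return to finite networks (Section~\ref{sec:stab}). ResNets that approximate a generic neural ODE, with bounded weights and no excess norm, must approximate all of its hidden states. Whether they must approximate its weights depends on the activation, and we give an exact criterion. It holds for $\tanh$ and the logistic function, and fails for $\erf$ and $\arctan$.

Only the target network is assumed to be generic or to vary regularly with the depth.

\section{Preliminaries}

The \textit{width} $d$ is the dimension of the input and of the hidden states. We write $|x|$ for the Euclidean norm, $\hat x:=x/|x|$, $\one:=(1,\dots,1)^\top$, $z^+:=\max(z,0)$, and $\sgn 0:=0$.

A \textit{sigmoid} is a real-analytic function $\sigma:\R\to\R$ with $\sigma'(z)=O(z^{-2})$ at infinity and $\sigma(+\infty)\ne\sigma(-\infty)$. It is \textit{centered} if $\sigma(\pm\infty)=\pm1$. We require neither monotonicity nor symmetry. A neuron computes
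\[
\phi(x;w,b):=\sigma(w\cdot x+b)\qquad\text{or}\qquad \phi(x;w,b):=(w\cdot N(x))^+,
\]
where $N(x):=x/\sqrt{1+|x|^2}$. We call these the \textit{sigmoidal setting} and the \textit{ReLU setting}. In the latter, all biases are zero and $N$ is, up to scaling, root-mean-square normalization \cite{zhang}.

\begin{definition}
A \textit{parameter} of depth $T>0$ and hidden width $m$ is a bounded measurable map
\[
\pa=(V,W,b):[0,T]\to\R^{d\times m}\times\R^{m\times d}\times\R^m .
\]
Its \textit{neurons} are the points $a=(t,i)$ of $A:=[0,T]\times\{1,\dots,m\}$, which carries the Lebesgue measure $da$. We write $v(a)$, $w(a)$, $b(a)$ for the $i$th column of $V(t)$, row of $W(t)$, and entry of $b(t)$. The \textit{hidden states} are defined by
\begin{equation}\label{eq:ode}
f_t(x)=x+\int_{t'\le t}v(a')\,\phi\big(f_{t'}(x);w(a'),b(a')\big)\,da',
\end{equation}
where $a'=(t',i')$, and the \textit{network function} is $f_{\pa}:=f_T$. In the sigmoidal setting, $\pa$ is \textit{simple} if $m=d$ and $V=I$.
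\end{definition}

Simple networks are the limits of $F_l=F_{l-1}+\frac TL\sigma(W_lF_{l-1}+b_l)$ as $L\to\infty$. This is the architecture of \cite{dmk} with a step size.

The \textit{mass} up to depth $t$ and the total mass are
\[
M(t):=\int_{t'\le t}|v(a')|\,da',\qquad |\pa|:=M(T).
\]
Thus a simple parameter has mass $dT$. In the ReLU setting we always first discard the neurons with $w=0$ and replace $(v,w)$ by $(|w|v,\hat w)$. This leaves the hidden states unchanged and makes the mass equal to $\int|v||w|\,da$ in the original variables.

Let $\Theta$ be the Banach space of parameters of given depth and hidden width with $W$ of class $C^2$ and $V,b$ continuous. For simple networks we omit $V$. A property is \textit{generic} if it holds on a dense $G_\delta$ subset of $\Theta$ which, for every $\pa\in\Theta$, contains $\pa+Q$ for almost every $Q$ whose entries are cubic polynomials in $t$. A generic property is therefore both residual and prevalent \cite{hunt}.

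To compare networks of different shapes, we encode them as measures. Each neuron reads the hidden state at a position $r$ and adds to it at a position $u\ge r$, where positions are measured by mass.

\begin{definition}
A \textit{generalized ResNet} is a compactly supported finite positive Borel measure $\mu$ on
\[
\{(r,u,\tilde v,\tilde w,\tilde b)\in\R\times\R\times\R^d\times\R^d\times\R:\ 0\le r\le u,\ |\tilde v|=1\}
\]
whose $u$-marginal is Lebesgue measure on an interval $[0,|\mu|]$. In the ReLU setting we require $|\tilde w|=1$ and $\tilde b=0$. Its hidden states are defined for $s\ge0$ by
\begin{equation}\label{eq:gen}
g_s(x)=x+\int_{u\le s}\tilde v\,\phi\big(g_r(x);\tilde w,\tilde b\big)\,d\mu ,
\end{equation}
and its network function is $f_\mu:=g_{|\mu|}$.
\end{definition}

For a parameter $\pa$, let $\mu_{\pa}$ be the image of $|v(a)|\,da$ under
\[
a\mapsto(M(t),M(t),\hat v(a),w(a),b(a)).
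\]
Then $|\mu_{\pa}|=|\pa|$ and $g_{M(t)}=f_t$. This measure does not change if we relabel the neurons at each depth, split a neuron into identical parts, or reparametrize the depth.

A finite ResNet $F_l=F_{l-1}+\sum_i v_{l,i}\,\phi(F_{l-1};w_{l,i},b_{l,i})$, with $F_0(x)=x$, is also a generalized ResNet. Put $M_l:=\sum_{k\le l}\sum_i|v_{k,i}|$. Give neuron $(l,i)$ the mass $|v_{l,i}|$, the weights $(\hat v_{l,i},w_{l,i},b_{l,i})$, the position $r=M_{l-1}$, and a position $u$ uniform on $[M_{l-1},M_l]$. Then $g_{M_l}=F_l$. Infinitely wide layers and mean-field ResNets \cite{lu,barboni,chizat} with bounded weights are encoded in the same way.

\begin{lemma}\label{lem:basic}
Equation \eqref{eq:gen} has a unique continuous solution. It is Lipschitz in $(s,x)$, with a constant depending only on $\phi$ and a bound for the support of $\mu$, and in the sigmoidal setting it is real-analytic in $x$. If generalized ResNets $\mu_n$ with supports in a common compact set converge weakly to $\mu$, then $\mu$ is a generalized ResNet and the hidden states converge locally uniformly in $(s,x)$.
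\end{lemma}

\begin{proof}
Let $C>0$ bound the Lipschitz constants of the maps $\phi(\cdot\,;\tilde w,\tilde b)$. Since $r\le u$, the right side of \eqref{eq:gen} contracts the norm $\sup_s e^{-2Cs}|g_s|$ by a factor $\frac12$. This gives existence, uniqueness and the Lipschitz bound in $x$. Boundedness of $\phi$ gives the bound in $s$.

At a real input $x_0$, the arguments of $\sigma$ lie in a compact interval, near which $\sigma$ is holomorphic. After enlarging $C$, the same contraction acts on a small complex ball around $g(x_0)$ for all complex $x$ near $x_0$. Its iterates are holomorphic in $x$, and hence so is their limit.

The conditions defining a generalized ResNet pass to weak limits. By Arzel\`a--Ascoli, every subsequence of the hidden states of $\mu_n$ has a locally uniform limit point. It solves \eqref{eq:gen}, because $\mu(u=s)=0$, so it equals $g$.
\end{proof}

\section{Identifiability}\label{sec:id}

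We state three theorems. In the sigmoidal setting, network functions that agree on a nonempty open set agree everywhere by Lemma~\ref{lem:basic}, so the first two theorems need only local information.

\begin{theorem}\label{thm:simple}
Let $\sigma$ be a sigmoid, let $d\ge5$, and let $\pa$ be a generic simple parameter of depth $T$. Let $\tilde\pa$ be any simple parameter of depth $\tilde T\le T$ with $f_{\tilde\pa}=f_{\pa}$. Then $\tilde T=T$ and $\tilde\pa=\pa$ almost everywhere. If $\sigma$ is positive, as the logistic function is, the assumption $\tilde T\le T$ can be omitted.
\end{theorem}

With output weights, the depth can be reparametrized and the neurons relabeled. For generic networks with an odd activation, sign changes are the only further symmetry.

\begin{theorem}\label{thm:general}
Let $\sigma$ be a centered sigmoid, let $d\ge5$ and $m\ge1$, and let $\pa$ be generic. Let $\tilde\pa$ be any parameter, of any depth and hidden width, with $f_{\tilde\pa}=f_{\pa}$.
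\begin{enumerate}
\item We have $|\tilde\pa|\ge|\pa|$. In the case of equality, $\tilde f_s=f_{\tau(s)}$ for all $s$, where $\tau:=M^{-1}\circ\tilde M$.
\item If $\sigma$ is odd and $\tilde\pa$ is also generic, then the masses and hidden widths are equal, and for almost every $s$ there is a signed permutation matrix $P$ with
\[
(\tilde V,\tilde W,\tilde b)(s)=\big(\tau'(s)V(\tau(s))P^\top,\ PW(\tau(s)),\ Pb(\tau(s))\big).
\]
\end{enumerate}
\end{theorem}

The third theorem covers normalized ReLU blocks, including those with the customary hidden width $m=4d$.

\begin{theorem}\label{thm:relu}
In the ReLU setting, let $d\ge5$ and $2d+2\le m<d^2$, and let $\pa$ be generic. Every generalized ResNet $\mu\ne\mu_{\pa}$ with $f_\mu=f_{\pa}$ on $\R^d$ satisfies $|\mu|>|\pa|$.
\end{theorem}

The generic sets are explicit. In the first two theorems, they consist of the nondegenerate parameters of Definition~\ref{def:nd}. These theorems follow from a description of the fiber among all generalized ResNets of no larger mass, Theorem~\ref{thm:master}. The third theorem needs one more condition and is proved in Section~\ref{sec:relu}.

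\subsection{Comparison with earlier work}\label{sec:comparison}

At finite depth, identifiability is known for $\tanh$ networks \cite{fefferman,vlacic} and polynomial ResNets \cite{dmk}, and there are recent results for ReLU networks \cite{grillo} and transformer decoders \cite{konda}. Grohs and Tr\"odler \cite{grohs} prove that the parametrization of $\tanh$ networks has full rank at regular parameters, and deduce stable sampling for a fixed architecture.

Theorems for a fixed architecture need not be uniform in the depth. For example, the unbiased ResNets of \cite{dmk} with activation $z^k$ are generically identifiable up to signs. Give them step size $1/L$ and weights $W_l=W(l/L)$ for a smooth path $W$. Multiplying the $W_l$ alternately by $(3/2)^{1/k}$ and $(1/2)^{1/k}$ changes the function near the origin by only $O(1/L)$.

Identifiability results in continuous time concern constant weights driven by input signals \cite{albertini}, or observations of whole trajectories \cite{loman}. Here the weights are arbitrary functions of the depth and only the endpoint is observed. The nearest analog is the theorem of Hambly and Lyons \cite{hambly} that the signature determines a path of bounded variation up to tree-like pieces. That theorem starts from all iterated integrals of the path, which a flow on a fixed $\R^d$ does not directly provide. To our knowledge, the theorems above are the first that recover depth-dependent weights of a generic neural ODE from its network function.

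Several ingredients have precedents. Limits at infinity were used for shallow networks in \cite{kurkova}, and our use of them follows the high-energy method of inverse scattering \cite{novikov}. Square-root effects at grazing contact are familiar from impact dynamics \cite{nordmark}. The minimality of mass is the deep counterpart of total-variation arguments for shallow networks \cite{ongie,akiyama}, and generalized ResNets are a variant of relaxed controls. The new steps are the isolation of a single neuron in Lemma~\ref{lem:graze} and the recovery of the order of the neurons in Lemma~\ref{lem:order}.

\subsection{Proof of the sigmoidal theorems}

A dot denotes the derivative with respect to the depth.

\begin{definition}\label{def:nd}
A parameter $\pa\in\Theta$ is \textit{nondegenerate} if, for almost every pair $(a,a')\in A^2$,
\begin{enumerate}
\item[(N1)] $w(a),\dot w(a),\ddot w(a)$ are linearly independent;
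\item[(N2)] $w(a)\cdot v(a')\ne0$;
\item[(N3)] $w(a),\dot w(a),w(a'),w(a'')$ are linearly independent for every $a''\in A\setminus\{a,a'\}$.
\end{enumerate}
\end{definition}

For instance, the simple parameter with $T=1$, $w(t,i)=((t+2i)^k)_{k=0}^{d-1}$ and any continuous bias is nondegenerate for $d\ge4$.

\begin{lemma}\label{lem:generic}
For $d\ge5$, nondegeneracy is generic, both among all parameters and among simple ones.
\end{lemma}

\begin{proof}
Fix $\pa$ and $a\ne a'$, and consider $\pa+Q$ for cubic $Q$. Conditions (N1) and (N2) fail only on a proper algebraic set of $Q$. For each $a''\notin\{a,a'\}$, the $d\times4$ matrix in (N3) is a surjective affine function of $Q$, by Hermite interpolation. As a function of $(a'',Q)$, it is therefore a $C^1$ submersion. The matrices of rank at most three form finitely many manifolds of codimension at least $d-3\ge2$. Since $a''$ has only one dimension, their preimage projects to a null set of $Q$. By Fubini's theorem, $\pa+Q$ is nondegenerate for almost every $Q$. This also gives density.

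Let $O_n\subset\Theta\times A^2$ be the set where (N1) and (N2) hold, and (N3) holds for all $a''$ at distance at least $1/n$ from $\{a,a'\}$. It is open by compactness of $A$, so the measure of its slice over $\pa$ is lower semicontinuous in $\pa$. Nondegeneracy says that all these slices have full measure, which is a $G_\delta$ condition.
\end{proof}

Fix a nondegenerate $\pa$. Choose a Borel set $A_0\subset A$ of full measure such that each $a\in A_0$ has $0<t<T$ and $v(a)\ne0$, and satisfies (N1)--(N3) for almost every $a'$. By (N3),
\begin{equation}\label{eq:plane}
w(a')\notin P_a:=\operatorname{span}\{w(a),\dot w(a)\}\qquad\text{for all }a\in A_0,\ a'\ne a .
\end{equation}
In particular, $w$ vanishes nowhere, and distinct neurons in $A_0$ have nonparallel weights. Moreover, $M$ is strictly increasing. Put $E_a:=P_a^\perp$.

We call $\mu$ a \textit{rearrangement} of $\pa$ if there are measurable functions $\pi$ and $\lambda$ of $(r,u,\tilde v,\tilde w,\tilde b)$, with values in $A_0$ and $\R\setminus\{0\}$, such that
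\begin{equation}\label{eq:rearr}
\pi_*\mu=|v(a)|\,da,\qquad \tilde w=\lambda w(\pi),\quad \tilde v=\sgn(\lambda)\,\hat v(\pi)\quad\text{$\mu$-a.e.}
\end{equation}
In words, the neurons of $\mu$ are copies of those of $\pa$, with arbitrary scales, biases and positions. Let $\nu_a$ be the conditional law of $(\lambda,\tilde b,r,u)$ given $\pi=a$, and let $\E_a$ be its expectation. These laws have supports in a common compact set, because $|w|$ is bounded below.

\begin{theorem}\label{thm:master}
Let $\sigma$ be a centered sigmoid, let $\pa$ be nondegenerate, and let $\mu$ be a generalized ResNet such that $f_\mu-f_{\pa}$ is constant. Then $\mu(\tilde w\ne0)\ge|\pa|$. If $|\mu|\le|\pa|$, then $\mu$ is a rearrangement of $\pa$, and for almost every $a=(t,i)$,
\begin{gather}
r=u=M(t)\quad\text{$\nu_a$-almost surely},\label{eq:sync}\\
\E_a\big[\sgn(\lambda)\,\sigma(\lambda z+\tilde b)\big]=\sigma(z+b(a))\quad\text{for all }z\in\R.\label{eq:mix}
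\end{gather}
Conversely, every rearrangement satisfying \eqref{eq:sync} and \eqref{eq:mix} has $g_{M(t)}=f_t$ for all $t$.
\end{theorem}

We first deduce Theorems~\ref{thm:simple} and~\ref{thm:general}. Both use the following observation: if $\sigma(\lambda z+\beta)=\sigma(z)$ for all $z$ and $\lambda>0$, then $(\lambda,\beta)=(1,0)$. Indeed, a nontrivial translation would make $\sigma$ periodic. If $\lambda\ne1$, iterating the map or its inverse toward the fixed point would make $\sigma$ constant.

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Write $\sigma=\sigma_0+\sigma_1\varsigma$, with constants $\sigma_0$ and $\sigma_1\ne0$ and a centered sigmoid $\varsigma$. The maps $x\mapsto\sigma_1^{-1}(f_t(\sigma_1x)-\sigma_0t\one)$ are the hidden states of the simple $\varsigma$-network with parameter
\begin{equation}\label{eq:center}
\big(\sigma_1W(t),\ b(t)+\sigma_0tW(t)\one\big).
\end{equation}
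This substitution is invertible and preserves nondegeneracy. After applying it to both networks, their functions differ by a constant. By Theorem~\ref{thm:master}, the set of neurons of $\tilde\pa$ with $\tilde w\ne0$ has measure $\ell\ge dT$. If $\tilde T\le T$, this gives $\tilde T=T$.

Suppose instead that $\sigma>0$, so that $\sigma_0>0$. For almost every $\xi$, we compute the limit of $\frac12\one\cdot(f_{\pa}(R\xi)+f_{\pa}(-R\xi))$ as $R\to\infty$ from each of the two original networks. Dominated convergence gives
\[
\sigma_0\,dT=\sigma_0\,\ell+\int_{\tilde w=0}\sigma(\tilde b).
\]
Hence $\ell=dT$ and $\{\tilde w=0\}$ is null, so again $\tilde T=T$.

The masses are now equal, and Theorem~\ref{thm:master} applies in full to the centered networks. If $\pi$ sends the neuron $(\tilde t,j)$ to $(t,i)$, then almost everywhere $\tilde t=t$ by \eqref{eq:sync}, and $e_j=\sgn(\lambda)e_i$ by \eqref{eq:rearr}. Thus $\lambda>0$ and each neuron is its own unique copy, so $\nu_a$ is a point mass. By \eqref{eq:mix} and the observation above, $\lambda=1$ and $\tilde b=b$.
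\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (1) is Theorem~\ref{thm:master} for $\mu_{\tilde\pa}$. In part (2), both parameters are nondegenerate, so applying (1) twice shows that the masses agree. Since $M'$ and $\tilde M'$ are positive almost everywhere, $\tau$ and $\tau^{-1}$ are absolutely continuous.

By \eqref{eq:sync}, the map $\pi$ has the form $(s,j)\mapsto(\tau(s),p_s(j))$. It is injective off a null set, by \eqref{eq:plane} for $\tilde\pa$. Hence $\nu_a$ is a point mass. Since $\sigma$ is odd, \eqref{eq:mix} gives $\lambda=\pm1$ and $\tilde b=\lambda b(\pi)$. Finally, the first condition in \eqref{eq:rearr} says that
\[
\sum_{j:\,p_s(j)=i}|\tilde v(s,j)|=\tau'(s)\,|v(\tau(s),i)|>0
\]
for all $i$ and almost every $s$. So $p_s$ is a bijection, and the output weights are as claimed.
\end{proof}

We turn to Theorem~\ref{thm:master}. The leading term of the network function at infinity determines the neurons without their order. To see this, we use the classical injectivity of the hemispherical and cosine transforms \cite{groemer}, for which we include a short proof.

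\begin{lemma}\label{lem:transform}
Let $\rho$ be a finite signed Borel measure on the unit sphere of a Euclidean space $E$. If $\int\sgn(\omega\cdot\xi)\,d\rho(\omega)=0$ for almost every $\xi\in E$, then $\rho$ annihilates every bounded odd Borel function. If $\int|\omega\cdot\xi|\,d\rho(\omega)=0$ for almost every $\xi$, then $\rho$ annihilates every bounded even Borel function.
\end{lemma}

\begin{proof}
Average the hypothesis over $\xi=\eta+Z$, where $Z$ is a standard Gaussian vector in $E$. In the first case we get $\int\erf(\omega\cdot\eta/\sqrt2)\,d\rho=0$ for all $\eta$. All odd Taylor coefficients of $\erf$ are nonzero, so all odd moments of $\rho$ vanish. By the Stone--Weierstrass theorem, the odd part of $\rho$ is zero. In the second case, the function $\erf(z/\sqrt2)$ is replaced by its positive antiderivative $\E|z+Z_1|$, all of whose even Taylor coefficients are nonzero.
\end{proof}

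\begin{lemma}\label{lem:mass}
Under the hypotheses of Theorem~\ref{thm:master}, we have $\mu(\tilde w\ne0)\ge|\pa|$. If $|\mu|\le|\pa|$, then $\mu$ is a rearrangement of $\pa$.
\end{lemma}

\begin{proof}
Define the following odd functions of $\xi$:
\[
U_t(\xi):=\int_{t'\le t}v(a')\sgn(w(a')\cdot\xi)\,da',\qquad \tilde U_s(\xi):=\int_{u\le s}\tilde v\sgn(\tilde w\cdot\xi)\,d\mu .
\]
Fix $\xi,y\in\R^d$ and let $R\to\infty$. Since $g_r(x)-x$ is bounded, the preactivation
\[
\tilde p:=\tilde w\cdot g_r(R\xi+y)+\tilde b
\]
equals $R\,\tilde w\cdot\xi+O(1)$. Suppose that $\mu(\tilde w\ne0,\ \tilde w\cdot\xi=0)=0$, which holds for almost every $\xi$. Then dominated convergence gives, uniformly in $s$,
\begin{equation}\label{eq:leading}
g_s(R\xi+y)=R\xi+y+\tilde U_s(\xi)+\int_{u\le s,\ \tilde w=0}\tilde v\,\sigma(\tilde b)\,d\mu+o(1).
\end{equation}
The same applies to $\pa$. Hence $\tilde U_{|\mu|}-U_T$ is almost everywhere constant, and being odd, it vanishes.

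For a Borel set $B\subset A_0$, define an odd vector field on the sphere by $\chi_B(\pm\hat w(a)):=\pm\hat v(a)$ for $a\in B$, and by zero elsewhere. It is well defined by \eqref{eq:plane}. It is Borel, because an injective continuous map on a Borel set has a Borel image and inverse. Applying Lemma~\ref{lem:transform} in each coordinate yields
\begin{equation}\label{eq:certificate}
\int_B|v(a)|\,da=\int_{\tilde w\ne0}\chi_B(\tilde w/|\tilde w|)\cdot\tilde v\,d\mu .
\end{equation}
The integrand on the right is at most one, so $B=A_0$ gives the inequality. If $|\mu|\le|\pa|$, then almost everywhere $\tilde w\ne0$ and $\chi_{A_0}(\tilde w/|\tilde w|)=\tilde v$. This defines $\pi$ and $\lambda$. Equation \eqref{eq:certificate} now reads $\int_B|v|\,da=\mu(\pi\in B)$.
\end{proof}

Next we isolate one neuron. Call $\xi$ a \textit{grazing direction} for $a\in A_0$ if the function $h(a'):=w(a')\cdot\xi$ satisfies
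\[
h(a)=\dot h(a)=0,\qquad c:=\ddot h(a)\ne0,
\]
and all its other zeros are simple. Then $h$ has finitely many zeros, and every nonzero multiple of $\xi$ is also a grazing direction.

Almost every $\xi\in E_a$ is a grazing direction. Indeed, (N1) gives $c\ne0$ off a hyperplane. By \eqref{eq:plane}, almost every $\xi\in E_a$ has $h\ne0$ at the endpoints of $A$, and the map $(a',\xi)\mapsto w(a')\cdot\xi$ is a submersion on $(A\setminus\{a\})\times E_a$. Multiple zeros of $h$ are the critical points of the projection from the zero set of this map to $E_a$. The two spaces have the same dimension, so Sard's theorem applies.

The laws $\nu_a$ depend only measurably on $a$. We call $a\in A_0$ \textit{typical} if $\nu_a(\lambda=0)=0$ and
\begin{equation}\label{eq:typical}
\lim_{\varepsilon\to0}\int_{-S}^S\E_{(t+\varepsilon\zeta,i)}\,\varphi(\zeta,\lambda,\tilde b,r)\,d\zeta=\int_{-S}^S\E_a\,\varphi(\zeta,\lambda,\tilde b,r)\,d\zeta
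\end{equation}
for all $S>0$ and all continuous $\varphi$. Almost every $a$ is typical. To see this, apply Lebesgue's differentiation theorem to $a\mapsto\E_a\varphi$ for a countable dense set of continuous functions of $(\lambda,\tilde b,r)$. Then approximate a general $\varphi$ uniformly by step functions of $\zeta$ with values in this set.

\begin{lemma}\label{lem:graze}
Let $\sigma$ be a centered sigmoid, let $\mu$ be a rearrangement of $\pa$, let $a$ be typical, and let $\xi$ be a grazing direction for $a$. Put $\tilde\beta:=w(a)\cdot\tilde U_r(\xi)$ and
\[
\tilde G(z):=\E_a\big[\,|\lambda|\,\sigma'(\lambda(z+\tilde\beta)+\tilde b)\big].
\]
Then for every $y\in\R^d$, the Jacobian of $f_\mu$ satisfies
\[
\lim_{R\to\infty}\sqrt R\,\big(Df_\mu(R\xi+y)-I\big)=v(a)w(a)^\top\int_\R\tilde G\Big(w(a)\cdot y+\frac c2\zeta^2\Big)\,d\zeta .
\]
\end{lemma}

\begin{proof}
We have $\tilde p=\lambda Rh(\pi)+O(1)$. Since $\sigma'$ decays and $\lambda$ is bounded,
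\begin{equation}\label{eq:dominate}
|\lambda\,\sigma'(\tilde p)|\le\frac{C|\lambda|}{1+|\lambda|R|h(\pi)|}\le\frac{C'}{1+R|h(\pi)|}.
\end{equation}
The function $h$ vanishes to second order at $a$ and to first order at its other zeros. Hence the integral of $(1+R|h|)^{-1}$ over $A$ is $O(R^{-1/2})$. For fixed $S\ge1$, its integral outside the window
\[
a'=(t+\zeta/\sqrt R,\,i),\qquad|\zeta|\le S,
\]
is $O(S^{-1}R^{-1/2}+R^{-1}\log R)$, with a constant independent of $S$.

Differentiating \eqref{eq:gen} at the input $R\xi+y$ gives
\[
Dg_s=I+\int_{u\le s}\tilde v\tilde w^\top\sigma'(\tilde p)\,Dg_r\,d\mu .
\]
By \eqref{eq:dominate}, $\sup_s\|Dg_s-I\|\le CR^{-1/2}\sup_s\|Dg_s\|$, so $Dg_s=I+O(R^{-1/2})$ uniformly in $s$. Substituting this back and using \eqref{eq:rearr}, we obtain
\[
Df_\mu(R\xi+y)-I=\int_Av(a')w(a')^\top\,\E_{a'}\big[|\lambda|\sigma'(\tilde p)\big]\,da'+O(R^{-1}).
\]
After multiplication by $\sqrt R$, the complement of the window contributes $O(1/S)+o(1)$.

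Since $h$ has finitely many zeros, we have $\mu(\tilde w\cdot\xi=0)=0$, and \eqref{eq:leading} applies. Together with Taylor's formula, it shows that
\[
\tilde p=\lambda\Big(\frac c2\zeta^2+w(a)\cdot y+\tilde\beta\Big)+\tilde b+o(1)
\]
uniformly in the window. Here $\tilde\beta$ is a Lipschitz function of $r$, because the $u$-marginal of $\mu$ is Lebesgue measure. Since $\sigma'$, $v$ and $w$ are continuous, \eqref{eq:typical} gives the stated limit with the integral restricted to $[-S,S]$. Let $S\to\infty$.
\end{proof}

The shift $\tilde\beta$ involves only neurons that act before the given copy of $a$. Let
\[
K(a,a'):=\int\nu_{a'}(u\le r_0)\,\nu_a(r\in dr_0)
\]
be the probability that a copy of $a'$ writes before an independent copy of $a$ reads. The next lemma shows that the mean of the shift determines the order of the neurons. We state it so that it also applies in the ReLU setting.

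\begin{lemma}\label{lem:order}
Suppose $\pi_*\mu=|v(a)|\,da$, and let $\kappa$ be the sign function or the absolute value. Suppose that for almost every $a$ and almost every $\xi\in E_a$,
\begin{equation}\label{eq:order}
\int_A\big(K(a,a')-1_{t'\le t}\big)\,\big(w(a)\cdot v(a')\big)\,\kappa(w(a')\cdot\xi)\,da'=0 .
\end{equation}
Then \eqref{eq:sync} holds for almost every $a$.
\end{lemma}

\begin{proof}
Fix such an $a\in A_0$. For $a'\ne a$, write the orthogonal projection of $w(a')$ to $E_a$ as $\ell(a')\omega(a')$, with $\ell(a')>0$ and $|\omega(a')|=1$. Put
\[
k(a'):=\big(K(a,a')-1_{t'\le t}\big)\big(w(a)\cdot v(a')\big)\,\kappa(\ell(a')).
\]
By \eqref{eq:order}, Lemma~\ref{lem:transform} applies to the image of $k\,da'$ under $\omega$. By (N3), the lines $\R\omega(a')$ are distinct for $a'$ in a Borel set of full measure. We can therefore choose an odd or an even test function that takes the value $\sgn k(a')$ at $\omega(a')$ on this set. This gives $\int|k|\,da'=0$. By (N2), $K(a,a')=1_{t'\le t}$ for almost every $a'$.

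Now $K(a,a')$ is the average over $r_0$ of the numbers $\nu_{a'}(u\le r_0)\in[0,1]$. An average equal to $0$ or $1$ forces almost all of them to have that value. By Fubini's theorem, $\nu_a$-almost every reading position $r_0$ satisfies
\[
r_0=\mu(u\le r_0)=\int_A\nu_{a'}(u\le r_0)\,|v(a')|\,da'=M(t).
\]
It follows that the $r$-marginal of $\mu$ is Lebesgue measure on $[0,|\pa|]$, like the $u$-marginal. Since $r\le u$, we conclude that $r=u$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
By Lemma~\ref{lem:mass}, we may assume that $\mu$ is a rearrangement. Fix a typical $a$ and a grazing direction $\xi$, and put $\beta:=w(a)\cdot U_t(\xi)$. Lemma~\ref{lem:graze} also applies to $\mu_{\pa}$, whose conditional laws are point masses depending continuously on $a$. For this network, $\tilde G$ becomes $G(z):=\sigma'(z+\beta+b(a))$.

The two networks have the same Jacobian. Thus the continuous integrable function $H:=\tilde G-G$ satisfies $\int H(z+c\zeta^2/2)\,d\zeta=0$ for all $z$. We invert this Abel transform by applying it a second time and passing to polar coordinates:
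\[
0=\iint H\Big(z+\frac c2(\zeta_1^2+\zeta_2^2)\Big)\,d\zeta_1\,d\zeta_2=2\pi\int_0^\infty H(z+cq)\,dq .
\]
Differentiation in $z$ gives $H=0$. Integrating $\tilde G=G$ from $-\infty$, and using that $\sigma$ is centered, we obtain
\begin{equation}\label{eq:shifted}
\E_a\big[\sgn(\lambda)\,\sigma(\lambda(z+\tilde\beta)+\tilde b)\big]=\sigma(z+\beta+b(a))\qquad\text{for all }z.
\end{equation}

Replacing $\xi$ by $-\xi$ changes the signs of $\beta$ and $\tilde\beta$ and nothing else. For $\lambda\ne0$, the function $\Sigma(z):=\sgn(\lambda)\sigma(\lambda z+\tilde b)$ has $\int\Sigma'=2$ and $\|\Sigma'\|_{L^1}=\|\sigma'\|_{L^1}$. Hence $\int(\Sigma(z+\tilde\beta)-\Sigma(z-\tilde\beta))\,dz=4\tilde\beta$, and the integrand has a uniformly bounded $L^1$ norm. Subtracting the two versions of \eqref{eq:shifted} and integrating over $z$ therefore gives
\[
\E_a\tilde\beta=\beta .
\]
By \eqref{eq:rearr}, this is \eqref{eq:order} with $\kappa=\sgn$. Lemma~\ref{lem:order} yields \eqref{eq:sync}. Consequently $\tilde U_{M(t)}=U_t$, so $\tilde\beta=\beta$ almost surely, and \eqref{eq:shifted} becomes \eqref{eq:mix}.

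Conversely, substituting \eqref{eq:rearr}, \eqref{eq:sync} and \eqref{eq:mix} into \eqref{eq:gen} shows that $g_{M(t)}$ solves \eqref{eq:ode}.
\end{proof}

\subsection{Proof of the ReLU theorem}\label{sec:relu}

Since $(-z)^+=z^+-z$, reversing the sign of a ReLU neuron changes it only by a linear term. We exclude such reversals by one more condition.
\begin{enumerate}
\item[(N4)] For almost every $t$, the matrices $I$ and $v(t,i)w(t,i)^\top$, $1\le i\le m$, are linearly independent. Moreover, any matrix $X$ for which $X^\top w(t,i)$, $w(t,i)$, $\dot w(t,i)$ are linearly dependent for every $i$ is scalar.
\end{enumerate}

Both requirements are Zariski-open in $(V,W,\dot W)(t)$. The first can be met for $m<d^2$, because rank-one matrices span $\R^{d\times d}$. The second can be met for $m\ge2d+2$: let each of $e_1,\dots,e_d,\one$ occur twice among the $w(t,i)$, with two different planes $\operatorname{span}\{w,\dot w\}$. These $d+1$ vectors are then eigenvectors of $X^\top$, so $X$ is scalar. The Fubini and semicontinuity arguments of Lemma~\ref{lem:generic} now show that (N4) is generic for $2d+2\le m<d^2$.

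\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $\pa$ satisfy (N1)--(N4). These conditions are preserved when we rescale to $|w|=1$. Suppose $f_\mu=f_{\pa}$ and $|\mu|\le|\pa|$. We must show that $\mu=\mu_{\pa}$.

In this proof, set $\tilde U_s(\xi):=\int_{u\le s}\tilde v\,(\tilde w\cdot\xi)^+d\mu$, and define $U_t$ likewise. Let $|\xi|=1$, $x=R\xi+y$ and $\Pi:=I-\xi\xi^\top$. For bounded $y'$, we have $N(R\xi+y')=\xi+\Pi y'/R+O(R^{-2})$. A first substitution into \eqref{eq:gen} gives $g_s(x)=x+\tilde U_s(\xi)+O(1/R)$, and a second gives
\begin{equation}\label{eq:reluexp}
f_\mu(x)-x=\int\tilde v\,\Big(\tilde w\cdot\xi+\frac1R\,\tilde w\cdot\Pi(y+\tilde U_r(\xi))\Big)^+d\mu+O(R^{-2}).
\end{equation}
In particular, $\tilde U_{|\mu|}=U_T$. Take the even part in $\xi$ and argue as in Lemma~\ref{lem:mass}, with the even test fields $\chi_B(\pm w(a)):=\hat v(a)$. We obtain $\pi$ and $\lambda=\pm1$ with
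\[
\pi_*\mu=|v(a)|\,da,\qquad\tilde w=\lambda w(\pi),\qquad\tilde v=\hat v(\pi).
\]
Define $\nu_a$, $K$ and typical neurons as before.

Let $a$ be typical and let $\xi$ be a unit grazing direction for $a$. The remainder
\[
e(h,q):=(h+q)^+-h^+-q\,1_{h>0}
\]
is positively homogeneous, is bounded by $|q|$, vanishes for $|h|>|q|$, and satisfies $e(-h,-q)=e(h,q)$ for $h\ne0$. With $q:=w(a')\cdot\Pi(y+\tilde U_r(\xi))$, the right side of \eqref{eq:reluexp} is therefore
\[
C_0+\frac{C_1}R+\frac1R\int_Av(a')\,\E_{a'}\,e(Rh(a'),q)\,da'+O(R^{-2}),
\]
where $C_0,C_1$ do not depend on $R$. The simple zeros of $h$ contribute $O(1/R)$ to the integral. The rest comes from a window $a'=(t+\zeta/\sqrt R,i)$ with $\zeta$ bounded. There, for $\zeta\ne0$, the function $h$ has the sign $\epsilon:=\sgn c$, so $e(Rh,q)=(-\epsilon(Rh+q))^+$.

Put $z:=w(a)\cdot y$, $\tilde\beta:=w(a)\cdot\tilde U_r(\xi)$ and $\beta:=w(a)\cdot U_t(\xi)$. Since $\Pi w(a)=w(a)$, we have $q\to z+\tilde\beta$ uniformly in the window. By \eqref{eq:typical} and integration over $\zeta$,
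\[
f_\mu(x)-x=C_0+\frac{C_1}R+\frac{4\sqrt2\,v(a)}{3\sqrt{|c|}\,R^{3/2}}\,\E_a\big[((-\epsilon(z+\tilde\beta))^+)^{3/2}\big]+o(R^{-3/2}).
\]
The same expansion holds for $\mu_{\pa}$, with $\beta$ in place of $\tilde\beta$. The coefficients of $R^{-3/2}$ must agree for all $z$. Letting $-\epsilon z\to+\infty$ and comparing the terms of order $|z|^{1/2}$ gives $\E_a\tilde\beta=\beta$. By homogeneity, this holds for almost every $\xi\in E_a$.

The even part of this identity is \eqref{eq:order} with $\kappa$ the absolute value. Hence \eqref{eq:sync} holds. With $\eta(a'):=\nu_{a'}(\lambda=-1)$, the odd part then reads
\[
w(a)^\top X(t)\,\xi=0\quad(\xi\in E_a),\qquad X(t):=\int_{t'\le t}\eta(a')\,v(a')w(a')^\top da' .
\]
So $X(t)^\top w(a)\in P_a$ for almost every $a$. By (N4), $X(t)$ is scalar for almost every $t$, and by continuity for all $t$. Its derivative $\sum_i\eta(t,i)v(t,i)w(t,i)^\top$ is then scalar too, and (N4) gives $\eta=0$ almost everywhere. Thus $\lambda=1$ and $\mu=\mu_{\pa}$.
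\end{proof}

\subsection{Larger fibers}

Neither the bound on the mass nor genericity can simply be dropped.

\begin{example}
Let $\sigma$ be odd. A simple network $(W,b)$ followed by $(-W(T-t),-b(T-t))$ computes the identity. Inserting such a pair into any network preserves its function. So for $\tanh$, the assumption $\tilde T\le T$ in Theorem~\ref{thm:simple} is necessary.
\end{example}

\begin{example}
In the sigmoidal setting, suppose $w(a)\cdot v(a')=0$ for all $a,a'$. Then $f_{\pa}(x)=x+\int v\,\sigma(w\cdot x+b)\,da$, which does not depend on the order of the neurons.
\end{example}

\begin{example}
Identifiability can fail even for a simple network with constant invertible $W$. Let $\gamma$ be a simple curve that starts on $\R$ and enters the strip $0<\operatorname{Im}z<\pi$. Parametrize it so that the conformal map $G_t$ from the complement of $\gamma[0,t]$ onto the strip satisfies $G_t(z)=z\pm t+o(1)$ as $\operatorname{Re}z\to\pm\infty$. These maps solve the dipolar Loewner equation
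\[
\partial_tG_t=\coth\big((G_t-\vartheta(t))/2\big)
\]
for a continuous real function $\vartheta$ with $\vartheta(0)=\gamma(0)$ \cite{zhan,bauer}. Therefore $f_t(x):=G_t(x+i\pi)-i\pi$ are the hidden states of the simple $\tanh$ network of width one with $W=\frac12$ and $b=-\vartheta/2$.

Now traverse the upper half of the unit circle in each of its two directions. This gives two bounded bias paths $b$ and $-b$, with $b(0)=\frac12$. At the final depth, both yield the normalized conformal map of the strip minus the half-disc, so they have the same network function. Taking $d$ independent coordinates gives an example in every width.
\end{example}

\section{Stability}\label{sec:stab}

Since the class of competitors in Theorems~\ref{thm:master} and~\ref{thm:relu} is closed under limits, these theorems constrain finite ResNets of all depths and hidden widths at once.

\begin{theorem}\label{thm:stable}
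In the sigmoidal setting, let $\sigma$ be centered, $\pa$ nondegenerate, and $\Omega\subset\R^d$ nonempty and open. In the ReLU setting, let $\pa$ satisfy \textup{(N1)--(N4)} and let $\Omega=\R^d$. Let $\mu_n$ be generalized ResNets with uniformly bounded $\tilde w$ and $\tilde b$, such that
\[
f_{\mu_n}\to f_{\pa}\ \text{ pointwise on }\Omega,\qquad\limsup_n|\mu_n|\le|\pa|.
\]
Then $|\mu_n|\to|\pa|$, and the hidden states satisfy $g^n_{M(t)}(x)\to f_t(x)$ uniformly in $t$ and locally uniformly in $x\in\R^d$. If the $\mu_n$ are finite ResNets, the largest mass of a layer tends to zero. In the ReLU setting, $\mu_n\to\mu_{\pa}$ weakly.
\end{theorem}

\begin{proof}
The $\mu_n$ have bounded masses and supports in a common compact set, so every subsequence has a weak limit point $\mu$. By Lemma~\ref{lem:basic}, $f_\mu=f_{\pa}$ on $\Omega$, hence on $\R^d$, and $|\mu|\le|\pa|$. By Theorem~\ref{thm:master} or~\ref{thm:relu}, we have $|\mu|=|\pa|$, $g_{M(t)}=f_t$, and $r=u$ almost everywhere; in the ReLU setting, $\mu=\mu_{\pa}$. Since this holds for every limit point, Lemma~\ref{lem:basic} gives the convergence statements. For finite ResNets, $\frac12\sum_l(M_l-M_{l-1})^2=\int(u-r)\,d\mu_n\to0$.
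\end{proof}

In the ReLU setting the weights are bounded by normalization, and weight decay enforces the condition on the mass.

\begin{corollary}
Let $\pa$ be as in Theorem~\ref{thm:relu}, and let $x_1,x_2,\dots$ be independent samples from a distribution with support $\R^d$. Let $\alpha_n\to0$ and $\alpha_nL_n^2\to\infty$. For each $n$, fix a normalized ReLU architecture with $L_n$ layers and arbitrary hidden widths of at least $m$. Let $\mu_n$ encode a global minimizer of
\[
\frac1n\sum_{k=1}^n|F_{L_n}(x_k)-f_{\pa}(x_k)|^2+\frac{\alpha_n}2\sum_{l,i}\big(|v_{l,i}|^2+|w_{l,i}|^2\big).
\]
Then almost surely $\mu_n\to\mu_{\pa}$ weakly, and the hidden states converge to those of $\pa$.
\end{corollary}

\begin{proof}
Normalize $|w|=1$ and put $t_l:=lT/L_n$. Consider the network with $V_l=\int_{t_{l-1}}^{t_l}V\,dt$ and $W_l=W(t_{l-1})$. Its mass is at most $|\pa|$. Since $N$ is bounded and Lipschitz, each layer makes an error $O(L_n^{-2})$, and the output is within $O(1/L_n)$ of $f_{\pa}$ on all of $\R^d$.

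The penalty of any network is at least $\alpha_n$ times its mass, with equality after rescaling each neuron to $|v|=|w|$. Hence the minimum is at most $CL_n^{-2}+\alpha_n|\pa|$. It follows that $\limsup|\mu_n|\le|\pa|$ and that the empirical loss tends to zero. The functions $f_{\mu_n}-f_{\pa}$ are uniformly Lipschitz, and almost surely every ball contains a positive limiting fraction of the samples. So these functions tend to zero pointwise, and Theorem~\ref{thm:stable} applies.
\end{proof}

\subsection{Stability of the weights}

For sigmoids, equation \eqref{eq:mix} leaves room for a neuron to be replaced by an average of different neurons in nearby layers. Whether this can happen is a property of the activation alone.

\begin{definition}
A sigmoid is \textit{rigid} if every bounded random vector $(\lambda,\beta)$ with $\lambda>0$ and $\E\,\sigma(\lambda z+\beta)=\sigma(z)$ for all $z$ equals $(1,0)$ almost surely.
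\end{definition}

Rigidity is invariant under affine changes of the input and output of $\sigma$. Call a simple parameter $\pa\in\Theta$ \textit{stable} if the following holds. Whenever a sequence of ResNets $F_l=F_{l-1}+\frac TL\sigma(W_lF_{l-1}+b_l)$, of arbitrary depths $L$ and with uniformly bounded weights and biases, converges to $f_{\pa}$ pointwise on a nonempty open set, we have
\begin{equation}\label{eq:weights}
\frac1L\sum_{l=1}^L\big(\|W_l-W(t_{l-1})\|+|b_l-b(t_{l-1})|\big)\to0,\qquad t_l:=lT/L.
\end{equation}

\begin{theorem}\label{thm:rigid}
Let $\sigma$ be a sigmoid. A nondegenerate simple parameter is stable if and only if $\sigma$ is rigid.
\end{theorem}

\begin{proposition}\label{prop:rigid}
The hyperbolic tangent and the logistic function are rigid. The functions $\erf$ and $\arctan$ are not.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The substitution \eqref{eq:center} applies to finite networks with $t=t_{l-1}$ in layer $l$. It changes the sum in \eqref{eq:weights} by a factor bounded above and below, so we may assume that $\sigma$ is centered.

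Suppose $\sigma$ is rigid. Let $\mu_n$ encode an approximating sequence, and let $\mu$ be a weak limit point. Then $|\mu|=dT$ and $f_\mu=f_{\pa}$, so Theorem~\ref{thm:master} applies. Since $\tilde v\in\{e_1,\dots,e_d\}$, we have $\lambda>0$. Rigidity and \eqref{eq:mix} give $\lambda=1$ and $\tilde b=b(\pi)$. Hence the continuous function
\[
|\tilde w-W(r/d)^\top\tilde v|+|\tilde b-b(r/d)\cdot\tilde v|
\]
vanishes $\mu$-almost everywhere. Its integral against $\mu_n$ therefore tends to zero, which is equivalent to \eqref{eq:weights}.

Conversely, let $(\lambda,\beta)$ violate rigidity. Choose a bounded sequence $(\lambda_l,\beta_l)$ that is equidistributed for its law, and set
\[
W_l:=\lambda_lW(t_{l-1}),\qquad b_l:=\lambda_lb(t_{l-1})+\beta_l\one .
\]
As $L\to\infty$, these networks converge weakly to a rearrangement of $\pa$ satisfying \eqref{eq:sync} and \eqref{eq:mix}. By Lemma~\ref{lem:basic}, their functions converge to $f_{\pa}$. But the sum in \eqref{eq:weights} tends to
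\[
\frac1T\int_0^T\E\big[\,|\lambda-1|\,\|W(t)\|+|(\lambda-1)b(t)+\beta\one|\,\big]\,dt>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
For the first claim it suffices to treat $S(z):=1/(1+e^z)$. Suppose $\E\,S(\lambda z+\beta)=S(z)$, with $|\beta|\le C$. Multiplying by $e^z$ and letting $z\to\infty$, Fatou's lemma gives $\lambda\ge1$ almost surely. For $z>C$, both sides expand in absolutely convergent geometric series. Uniqueness of the Laplace transform gives the identity of measures
\begin{equation}\label{eq:laplace}
\sum_{k\ge1}(-1)^{k-1}\E\big[e^{-k\beta}\delta_{k\lambda}\big]=\sum_{k\ge1}(-1)^{k-1}\delta_k .
\end{equation}
Suppose $\lambda\notin\mathbb Z$ with positive probability, and let $\lambda_0\ge1$ be the essential infimum of $\lambda$ on this event. On the left, the set $[\lambda_0,2\lambda_0)\setminus\mathbb Z$ receives positive mass from $k=1$ and none from $k\ge2$. This is a contradiction, so $\lambda$ is an integer.

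Let $n$ be the largest value that $\lambda$ takes with positive probability, and suppose $n\ge2$. The function $H(z):=\E[S(nz+\beta)1_{\lambda=n}]$ has period $2\pi i/n$. It is holomorphic outside the segments
\[
|\operatorname{Re}z|\le C/n,\qquad\operatorname{Im}z\in(2\mathbb Z+1)\pi/n,
\]
and bounded for large $|\operatorname{Re}z|$. On $\R$ it equals $S(z)-\E[S(\lambda z+\beta)1_{\lambda<n}]$, which is holomorphic for $|\operatorname{Im}z|<\pi/(n-1)$. Hence $H$ extends across the segment at height $\pi/n$, and by periodicity across all of them. By Liouville's theorem it is constant, although it decreases strictly on $\R$. Thus $\lambda=1$. Now \eqref{eq:laplace} gives $\E e^{-\beta}=\E e^{-2\beta}=1$, so $\beta=0$.

For $\arctan$, the function $(p,q)\mapsto\arctan((z-p)/q)$ is harmonic on $q>0$. Its mean over the circle of radius $\frac12$ around $(0,1)$ is $\arctan z$.

For $\erf$, let $\Phi$ be the Gaussian distribution function and $B$ a standard Brownian motion. Then $\Phi((z-B_s)/\sqrt{1-s})$ is the conditional probability of $B_1\le z$ at time $s<1$, so it is a bounded martingale. Stop it when $|B_s|=1$ or $s=\frac12$, whichever comes first. This expresses $\Phi(z)$ as a nontrivial average with bounded coefficients.
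\end{proof}

\section{Conclusion}

Residual networks do not lose identifiability as their depth tends to infinity. The function of a generic neural ODE with sigmoidal or normalized ReLU blocks determines its neurons and their order. Finite ResNets that approximate this function with bounded weights and no excess norm reproduce its hidden states. For sigmoids, they must also reproduce its weights exactly when the activation is rigid.

Our method needs bounded residual branches, so it leaves open the infinite-depth problem for the polynomial activations of \cite{dmk} and for unnormalized rectifiers. Generic identifiability in widths $d\le4$ is also open. Finally, the stability theorems rest on compactness and give no rate. A quantitative version would bound the number of samples needed to recover a very deep network.

\end{document}
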